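\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dt}{\delta t}
\newcommand{\hu}{\hat{u}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A priori error bounds for sequential-in-time training of additive nonlinear parametrizations of random size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretize-then-optimize (DtO) schemes solve an evolution equation by refitting a nonlinear parametrization at every time step. This work bounds their error a priori by the best approximation error of the exact solution, without assumptions on tangent spaces or curvature. The parametrization must be closed under scaling and its size subadditive under sums, as for deep networks with a linear last layer, sums of Gaussians, and tensor networks. The time discretization must be stable in a Hilbert norm, with a residual that is affine in the unknown function. Training must be globally optimal or achieve a fixed fraction of certain loss reductions. Suppose that size $j$ suffices to approximate the solution to accuracy $O(j^{-\alpha})$, with $\alpha>1/2$. If the size is drawn in each step from an explicit distribution between $n$ and $2n$, and $n\dt$ exceeds a constant, then training adds only $O((n\dt)^{-\alpha})$ to the root-mean-square error. For low-rank matrices and for shallow networks with compactly supported units, we show that with explicit Euler steps no choice of sizes does better in the worst case. Keeping the size fixed incurs a worst-case error of order at least $(1+n\dt^2)^{-\alpha}$, which is sharp for matrices. For some other parametrizations, a fixed size amplifies errors exponentially in the number of steps.
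\end{abstract}

\section{Introduction}
We recall sequential-in-time training and explain why its a posteriori error bounds do not tell how large a parametrization has to be. We then review the literature and summarize our answer to this question.

\subsection{Sequential-in-time training}
Neural networks, Gaussian wave packets, and tensor networks can represent solutions of partial differential equations (PDEs) that are out of reach for grids. Sequential-in-time methods compute such representations one time step after another. Zhang, Chen, Vanden-Eijnden, and Peherstorfer \cite{ZCVP} divide these methods into two types. Optimize-then-discretize (OtD) schemes project the right-hand side onto a tangent space of the parametrization. They fail when that space misses the dynamics, which is called tangent space collapse. Discretize-then-optimize (DtO) schemes minimize the residual of a time-discrete equation over the whole parametrization \cite{Kvaal,Chen,RDV}. A central conclusion of \cite{ZCVP} is that the error of DtO schemes is governed by the expressiveness of the parametrization, and not by that of its tangent spaces.

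\subsection{Limitations of a posteriori bounds}\label{sec:lim}
This conclusion rests on bounds that contain the sum of the training residuals over all steps. Expressiveness, however, is known for the \emph{exact} solution $u$, whereas the scheme fits a target $y$ that is built from the \emph{numerical} solution. The target contains all earlier errors, and these need not be easy to approximate. If $u$ is within $\sigma$ of the parametrized set and $\hu$ is a best fit to $y$, then the triangle inequality gives only
\[
\norm{\hu-u}\le 2\norm{y-u}+\sigma .
\]
After $K$ steps, this leads to the bound $2^K\sigma$. The factor $2$ can be removed for convex sets, but the sets of interest are not convex. Thus, the a posteriori bounds leave open whether a solution that can be represented with moderate size can also be computed with moderate size, even if every training problem is solved to global optimality.

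\subsection{Literature review of error bounds for sequential-in-time methods}
The analysis of \cite{ZCVP} has been extended to all $\zeta$-schemes in \cite{dLL}, again in terms of computed residuals. Bounds for regularized and sampled OtD schemes contain the defect of the tangent space approximation \cite{FLLN,BCM}. The quasi-optimality theorem of \cite{Lubich} is a priori, but it depends on the curvature of the manifold.

More is known for low-rank formats, where singular value decompositions are available. Iterative soft thresholding yields ranks that are controlled by best approximation ranks \cite{BDS}, and an a priori guarantee for truncated matrix product states on spin chains is given in \cite{Kim}. The work closest to ours is \cite{DSZ}. It points out the obstruction of Section~\ref{sec:lim} for classical step-truncation methods. It then constructs a modified explicit method for Lipschitz matrix differential equations whose ranks exceed the best approximation ranks by a factor of order $1/\dt$, under a rank condition on the right-hand side, and shows that this factor is necessary there. We obtain the same factor for all additive parametrizations and also for unbounded operators, although we do not bound the size of intermediate quantities.

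Our estimates for one step are related to sparse optimization. Hard thresholding to $n$ terms increases the distance to an $m$-sparse vector by a factor of at most $1+O(\sqrt{m/n})$, and similarly for matrices \cite{JTK,ShenLi,LiuBarber}. Our upper bound for a fixed size builds on this idea. The resulting quadratic overhead can be made linear by shrinking the retained entries \cite{LiuBarber} or by randomized regularization \cite{AS}. These arguments use coordinates or singular vectors, which deep networks do not have. Randomization has also been used to improve the conditioning of OtD schemes \cite{BP,DSP}. It plays a different role here.

\subsection{DtO schemes of random size and summary of contributions}
We consider parametrizations in which a linear combination of functions of sizes $i$ and $j$ has size at most $i+j$, and call them additive. We make one change to DtO schemes: the size, for example the width of a network, is drawn anew between $n$ and $2n$ in each step. Only the current fit is passed on to the next step.

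Our main result, Proposition~\ref{prop:main}, applies to stable time discretizations with affine residuals. It shows that $n\ge 32Km$ suffices for $K$ steps with global minimizers to be accurate whenever the exact solution is well approximated with size $m$. The same holds with larger constants for an inexact form of training, and up to a logarithm for a deterministic choice of the size. The assumptions cover parabolic, transport, and Schr\"odinger equations, as well as smooth incompressible flows.

Suppose that the best approximation error of size $j$ is $O(j^{-\alpha})$ with $\alpha>1/2$ and that the integrator has order $q$. Apart from the initial error, we obtain the following bounds once the quantities in parentheses exceed a constant.
\begin{center}
\begin{tabular}{lll}
\hline
size & parametrization & root-mean-square error\\
\hline
random & any additive one & $O\big(\dt^q+(n\dt)^{-\alpha}\big)$\\
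fixed & with diminishing returns, e.g., low-rank matrices & $O\big(\dt^q+(n\dt^2)^{-\alpha}\big)$\\
\hline
\end{tabular}
\end{center}
Proposition~\ref{prop:lower} shows that both bounds are attained for explicit Euler steps, and that no rule for choosing the sizes improves the first one. These are worst-case statements over linear problems that may depend on $n$ and $\dt$. Proposition~\ref{prop:exp} shows that for general additive parametrizations, a fixed size can lead to exponential error growth, however large that size is.

Thus, expressiveness does control the error of DtO schemes, provided that the size is allowed to vary and the time step is \emph{not too small}. Throughout, norms are evaluated exactly, and we make no claim about the cost of training.

\subsection{Outline of the paper}
Section~\ref{sec:setup} introduces additive parametrizations. Section~\ref{sec:dto} describes the schemes and proves the a priori bounds. Lower bounds are the topic of Section~\ref{sec:lower}. Section~\ref{sec:disc} returns to the comparison of OtD and DtO schemes, and Section~\ref{sec:conc} concludes.

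\section{Additive parametrizations for time-dependent PDEs}\label{sec:setup}
We fix the notation and state the one property of the parametrization that we use.

\subsection{Setup}
Let $H$ be a real Hilbert space with inner product $\ip{\cdot,\cdot}$ and norm $\norm{\cdot}$. Complex spaces are included by taking the real part of the inner product. Consider
\begin{equation}\label{eq:pde}
\partial_t u(t)=f(t,u(t)),\qquad t\in(0,T],\qquad u(0)=u_0 .
\end{equation}
The solution takes values in a linear space $\cU\subseteq H$ with norm $\norm{\cdot}_\cU$, into which any homogeneous boundary conditions are built. We write $\dt=T/K$, $t_k=k\dt$, and $u_k=u(t_k)$.

\subsection{Additive parametrizations}
Let $\cM_j\subseteq\cU$ be the set of functions that can be represented with size at most $j$, with $\cM_0=\{0\}$. The parametrization is \emph{additive} if
\begin{equation}\label{eq:add}
c\,\cM_j\subseteq\cM_j,\qquad \cM_i+\cM_j\subseteq\cM_{i+j}\qquad\text{for all } c\in\bR,\ i,j\ge0 .
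\end{equation}
We assume \eqref{eq:add} throughout. It holds for networks of fixed depth and width $j$ with any activation function, unconstrained weights, and a linear last layer, because two such networks can be placed side by side. It also holds for sums of $j$ Gaussians, for matrices of rank $j$, and for tensor networks with bond dimension $j$ on a connected graph. The sets $\cM_j$ need not be smooth or closed.

We measure expressiveness by
\begin{equation}\label{eq:sigma}
\sigma_j=\max_{0\le k\le K}\ \inf_{v\in\cM_j}\norm{u_k-v}_\cU,\qquad S_m=\sum_{\ell\ge0}2^{\ell/2}\sigma_{2^\ell m}\in[0,\infty].
\end{equation}
If $\sigma_j\le Rj^{-\alpha}$ for all $j\geq 1$ with $\alpha>1/2$, then $S_m\le Rm^{-\alpha}/(1-2^{1/2-\alpha})$, so that $S_m$ decays at the same rate.

\section{DtO schemes with variable size}\label{sec:dto}
In this section, we describe the schemes, show that one training step is almost non-expansive relative to the exact solution, and derive a priori bounds.

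\subsection{Description of the schemes}

\subsubsection{Residual function and stability}
Given $\hu_k$, a DtO scheme chooses a size $N_k$ and obtains $\hu_{k+1}$ from the training problem
\begin{equation}\label{eq:dto}
\min_{v\in\cM_{N_k}}\norm{B_kv-y_k}^2 .
\end{equation}
The linear operator $B_k:\cU\to H$ and the target $y_k\in H$ come from the time discretization, and both may depend on $\hu_k$. The initial function $\hu_0$ is given. Set
\[
e_{k+1}=\norm{B_k(\hu_{k+1}-u_{k+1})}.
\]
We assume that there are constants $\rho,\tau\ge0$ and $e_0\ge\norm{\hu_0-u_0}$ such that, in every run of the scheme and for $0\le k<K$,
\begin{equation}\label{eq:stab}
\norm{v}\le\norm{B_kv}\le\norm{v}_\cU\quad\text{for all }v\in\cU,\qquad \norm{y_k-B_ku_{k+1}}\le\rho\,e_k+\tau .
\end{equation}
This expresses stability and consistency of the time discretization. For a method of order $q$, one has $\rho=1+O(\dt)$ and $\tau=O(\dt^{q+1})$.

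\subsubsection{Examples of stable time discretizations}\label{sec:examples}
(a) \emph{One-step methods.} Let $B_k=I$ and $y_k=\Phi_k(\hu_k)$, where $\Phi_k$ is $\rho$-Lipschitz on $H$. Then \eqref{eq:stab} holds with $\norm{\cdot}_\cU=\norm{\cdot}$ and $\tau=\max_k\norm{\Phi_k(u_k)-u_{k+1}}$. This covers explicit Runge--Kutta methods for Lipschitz $f$ and unitary splitting methods.

(b) \emph{Unbounded operators.} Let $f(t,v)=Av+g(t,v)$, where $A:\cU\to H$ is linear with $\ip{Av,v}\le0$ and $g(t,\cdot)$ is $C$-Lipschitz on $H$. Examples for $A$ are diffusion, divergence-free advection, and Schr\"odinger operators. For $\zeta\in[0,1/2]$, take
\[
B_k=B=I-(1-\zeta)\dt A,\qquad y_k=(I+\zeta\dt A)\hu_k+\dt\,g(t_k,\hu_k).
\]
Expanding the squares shows that $\norm{Bv}\ge\norm{v}$ and $\norm{Bv}\ge\norm{(I+\zeta\dt A)v}$. Hence \eqref{eq:stab} holds with $\norm{v}_\cU=\norm{Bv}$, $e_0=\norm{\hu_0-u_0}_\cU$, $\rho=1+C\dt$, and $\tau$ the largest residual norm of the exact solution. If $\zeta=0$ and $\ip{Av,v}\le-\lambda^*\norm{v}^2$, then $\norm{Bv}\ge(1+\lambda^*\dt)\norm{v}$ and we can take $\rho=(1+C\dt)/(1+\lambda^*\dt)$.

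(c) \emph{Incompressible flows.} Let $u$ be a smooth solution of $\partial_tu+\Pi(u\cdot\nabla u)=\nu\Delta u$ on a torus, with $\nu\ge0$ and the Leray projection $\Pi$. Let $H=L^2$, let $\cU$ consist of the divergence-free $C^2$ fields, and take
\[
B_kv=v+\dt\,\Pi(\hu_k\cdot\nabla v)-\nu\dt\Delta v,\qquad y_k=\hu_k .
\]
Then $\ip{B_kv,v}\ge\norm{v}^2$. All training procedures below leave a residual orthogonal to $B_k\hu_{k+1}$, so that $\norm{\hu_{k+1}}\le\norm{B_k\hu_{k+1}}\le\norm{\hu_k}$. Moreover,
\[
y_k-B_ku_{k+1}=(\hu_k-u_k)-\dt\,\Pi\big((\hu_k-u_k)\cdot\nabla u_{k+1}\big)+O(\dt^2),
\]
with a remainder that depends only on $u$. Thus \eqref{eq:stab} holds with $\rho=1+\dt\max_k\norm{\nabla u_k}_{L^\infty}$, $\tau=O(\dt^2)$, and $\norm{v}_\cU=\norm{v}+\dt\norm{\hu_0}\norm{\nabla v}_{L^\infty}+\nu\dt\norm{\Delta v}$.

\subsubsection{Exact and inexact training}
Fix integers $1\le m\le n$, consider one step, and drop the index $k$ from $B_k$, $y_k$, and $N_k$. A training procedure assigns to each size $j=n,\dots,2n$ a function $v_j\in\cM_j$, with loss $L_j=\norm{Bv_j-y}^2$. We call it \emph{$\gamma$-accurate}, for $0<\gamma\le1$, if
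\begin{align}
L_n&\le\gamma^{-2}\inf_{v\in\cM_m}\norm{Bv-y}^2,\label{eq:T1}\\
L_j-L_{j+i}&\ge\gamma^2\Big(L_j-\inf_{c\in\bR,\ v\in\cM_i}\norm{B(cv_j+v)-y}^2\Big)\qquad\text{for } n\le j\le j+i\le2n .\label{eq:T2}
\end{align}
By \eqref{eq:add}, global minimizers are $1$-accurate. Condition \eqref{eq:T2} asks for less than global optimality. An increase of the size by $i$ has to gain a fixed fraction of what can be gained by rescaling the smaller fit and adding a function of size $i$. For $\gamma<1$, this can be met by growing the fit in stages, even if minimizers do not exist. The condition implies that $L_j$ is non-increasing. For $i=0$, it states that the residual is orthogonal to $Bv_j$, which is the property behind the norm stability of stationary points in \cite{ZCVP}.

\subsubsection{Rules for the size}
We set $\hu_{k+1}=v_N$, where $N$ is chosen by one of three rules.
\begin{itemize}
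\item[(R)] \emph{Random size.} Training is $\gamma$-accurate, and $N$ is drawn independently of the past with
\begin{equation}\label{eq:law}
\bP(N=n+l)=(2l-1)/n^2,\qquad l=1,\dots,n .
\end{equation}
Thus $N-n$ is the larger of two independent uniform draws from $\{1,\dots,n\}$. Only $v_N$ is needed.
\item[(I)] \emph{Information criterion.} Training is $\gamma$-accurate, and $N$ minimizes $\ln(L_j+L_n/n^2)+\beta j$ over $n\le j\le2n$, where $\beta=\ln(1+n^2)/n$. If $L_n=0$, then $N=n$. This deterministic rule has the form of the criteria used against over-fitting in statistics \cite{Akaike}.
\item[(F)] \emph{Fixed size with diminishing returns.} Here $N=2n$, the function $v_N$ is a global minimizer, and we assume that $j\mapsto\inf_{v\in\cM_j}\norm{Bv-y}^2$ is convex in every step. For $B=I$, this holds for low-rank matrices in the Frobenius norm and for $j$-term expansions in an orthonormal basis.
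\end{itemize}
For a number $\kappa\in(0,1]$, the \emph{size condition} is
\begin{equation}\label{eq:size}
n\ge\frac{32\,m}{\gamma^4\kappa}\ \text{ for (R)},\qquad
n\ge\frac{18\,m\ln(1+n^2)}{\gamma^4\kappa}\ \text{ for (I)},\qquad
n\ge\frac{64\,m}{\kappa^2}\ \text{ for (F)}.
\end{equation}

\subsection{Stability of one training step}
A fit can move away from the exact solution only if its residual correlates with that solution. If it does, then a slightly larger size reduces the loss. The following Hardy-type inequality shows that at a random size, such reductions are small compared with the loss that remains.

\begin{proposition}\label{prop:hardy}
Let $L_n\ge L_{n+1}\ge\dots\ge0$ be any sequence and let $N$ have the law \eqref{eq:law}. Then, for all $i\ge1$,
\[
\bE\sqrt{L_N-L_{N+i}}\le2\sqrt{i/n}\,\sqrt{\bE L_N}.
\]
\end{proposition}
\begin{proof}
Let $\pi_l=(2l-1)/n^2$, $F_l=\sum_{s\le l}\pi_s=l^2/n^2$, and $D_l=L_{n+l}-L_{n+l+i}$. By telescoping and monotonicity, $\sum_{l=s}^nD_l\le\sum_{l=s}^{s+i-1}L_{n+l}\le iL_{n+s}$. Therefore,
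\[
\sum_{l=1}^nF_lD_l=\sum_{s=1}^n\pi_s\sum_{l=s}^nD_l\le i\,\bE L_N,\qquad
\sum_{l=1}^n\frac{\pi_l^2}{F_l}=\sum_{l=1}^n\frac{(2l-1)^2}{n^2l^2}\le\frac4n .
\]
The claim follows from the Cauchy--Schwarz inequality applied to $\sum_l(\pi_l/\sqrt{F_l})\sqrt{F_lD_l}$.
\end{proof}

\begin{proposition}\label{prop:step}
Consider one step of rule (R), (I), or (F) with given $y\in H$ and with $\norm{Bv}\le\norm{v}_\cU$ on $\cU$. Let $\kappa\in(0,1]$ and let \eqref{eq:size} hold. Then
\begin{equation}\label{eq:step}
\bE\norm{B(v_N-u_{k+1})}^2\le(1+\kappa)\norm{y-Bu_{k+1}}^2+8\min\{\sigma_m^2,\ \kappa S_m^2\}.
\end{equation}
\end{proposition}
\begin{proof}
Write $x=Bu_{k+1}$, $p=Bv_N$, $r=y-p$, and $a=\norm{y-x}$. For (R) and (I), set $L_j=0$ for $j>2n$. For (F), let $L_j=\inf_{v\in\cM_j}\norm{Bv-y}^2$ for all $j$ and let $\gamma=1$. In all cases, put $G_i=L_N-L_{N+i}$.

\emph{Step 1: correlations of the residual.} Let $d=B(cv_N+v)$ with $c\in\bR$ and $v\in\cM_i$. We claim that
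\begin{equation}\label{eq:corr}
|\ip{r,d}|\le\gamma^{-1}\sqrt{G_i}\,\norm{d}.
\end{equation}
We may assume $d\ne0$. The function $v_N+s(cv_N+v)$ has the loss $\norm{r-sd}^2$, whose minimum over $s\in\bR$ is $L_N-\ip{r,d}^2/\norm{d}^2$. For (F), this gives \eqref{eq:corr} by \eqref{eq:add}. For (R) and (I), it gives \eqref{eq:corr} by \eqref{eq:T2} if $N+i\le2n$. If $N+i>2n$, then $G_i=\norm{r}^2$ and \eqref{eq:corr} follows from the Cauchy--Schwarz inequality.

\emph{Step 2: an error identity.} Expanding $\norm{y-x}^2=\norm{r+(p-x)}^2$ yields
\begin{equation}\label{eq:id}
\norm{p-x}^2=a^2-L_N+2\ip{r,x-p}.
\end{equation}
Consider any decomposition $x=x_0+d_1+\dots+d_s+w$ that does not depend on $N$, where $x_0\in B\cM_m$ and $d_\ell\in B\cM_{m_\ell}$. Define
\[
b=\norm{y-x_0},\qquad Y=b+\frac12\sum_{\ell=1}^s\sqrt{m_\ell/m}\,\norm{d_\ell}.
\]
By \eqref{eq:T1}, which also holds for (F), we have $\sqrt{L_N}\le\sqrt{L_n}\le b/\gamma$. Hence $\norm{x_0-p}\le2b/\gamma$. Applying \eqref{eq:corr} to $x_0-p$ and to each $d_\ell$ gives
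\begin{equation}\label{eq:cross}
\ip{r,x-p}\le\gamma^{-2}\Big(2b\sqrt{G_m}+\sum_{\ell=1}^s\sqrt{G_{m_\ell}}\,\norm{d_\ell}\Big)+\sqrt{L_N}\,\norm{w}.
\end{equation}

\emph{Step 3: the size rules.} We show that each rule leads to
\begin{equation}\label{eq:common}
\bE\norm{p-x}^2\le a^2+\big(\sqrt{\kappa/2}\;Y+\norm{w}\big)^2 .
\end{equation}

For (R), let $Q=\sqrt{\bE L_N}$ and $X=4\gamma^{-2}\sqrt{m/n}\,Y+\norm{w}$. Proposition~\ref{prop:hardy} and \eqref{eq:cross} give $\bE\ip{r,x-p}\le QX$. By \eqref{eq:id},
\[
\bE\norm{p-x}^2\le a^2-Q^2+2QX\le a^2+X^2 .
\]
Condition \eqref{eq:size} states that $4\gamma^{-2}\sqrt{m/n}\le\sqrt{\kappa/2}$, which proves \eqref{eq:common}.

For (I), we may assume $L_n>0$, since otherwise $p=y$. Let $\eta=\sqrt{L_n}/n$. For $j>2n$, we have
\[
(L_j+\eta^2)\mathrm e^{\beta j}\ge\eta^2\mathrm e^{2\beta n}=(L_n+\eta^2)\mathrm e^{\beta n}.
\]
Thus $N$ minimizes $(L_j+\eta^2)\mathrm e^{\beta j}$ over all $j\ge n$. With $Q^2=L_N+\eta^2$, it follows that $G_i\le(1-\mathrm e^{-\beta i})Q^2\le\beta iQ^2$. Then \eqref{eq:cross} gives $\ip{r,x-p}\le QX$ with $X=2\gamma^{-2}\sqrt{\beta m}\,Y+\norm{w}$, and \eqref{eq:id} gives
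\[
\norm{p-x}^2\le a^2+\eta^2+X^2\le a^2+(X+\eta)^2 .
\]
Condition \eqref{eq:size} forces $n\ge2$, so that $\beta\ge n^{-2}$ and $\eta\le b/(\gamma n)\le\gamma^{-2}\sqrt{\beta m}\,Y$. It also states that $3\gamma^{-2}\sqrt{\beta m}\le\sqrt{\kappa/2}$, which proves \eqref{eq:common}.

For (F), convexity gives $G_i\le(i/n)(L_n-L_{2n})\le(i/n)b^2$. We insert this into \eqref{eq:cross} and \eqref{eq:id} and use $2\sqrt{L_N}\norm{w}-L_N\le\norm{w}^2$ to obtain
\[
\norm{p-x}^2\le a^2+4\sqrt{m/n}\;bY+\norm{w}^2 .
\]
Since $b\le Y$ and $4\sqrt{m/n}\le\kappa/2$, this proves \eqref{eq:common}.

\emph{Step 4: choice of the decomposition.} Fix $s\ge0$ and $\epsilon>0$. For $\ell=0,\dots,s$, choose $v^{(\ell)}\in\cM_{2^\ell m}$ with $\norm{u_{k+1}-v^{(\ell)}}_\cU\le\sigma_{2^\ell m}+\epsilon$. Take $x_0=Bv^{(0)}$, $d_\ell=B(v^{(\ell)}-v^{(\ell-1)})$, and $m_\ell=3\cdot2^{\ell-1}m$. Letting $\epsilon\to0$, we may replace $Y$ and $\norm{w}$ in \eqref{eq:common} by
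\[
a+\sigma_m+\sqrt3\sum_{\ell=0}^{s-1}2^{\ell/2}\sigma_{2^\ell m}\qquad\text{and}\qquad\sigma_{2^sm}.
\]
For $s=0$, the last term of \eqref{eq:common} is then at most
\[
\kappa a^2+2\big(1+\sqrt{\kappa/2}\big)^2\sigma_m^2\le\kappa a^2+8\sigma_m^2 .
\]
If $S_m<\infty$, then $\sigma_{2^sm}\to0$ as $s\to\infty$, and in this limit the term is at most
\[
\tfrac\kappa2\big(a+(1+\sqrt3)S_m\big)^2\le\kappa a^2+8\kappa S_m^2 .
\]
Together, these two bounds give \eqref{eq:step}.
\end{proof}

If $u_{k+1}\in\cM_m$, then the factor $2$ of Section~\ref{sec:lim} has become $1+O(m/n)$ in mean square under rule (R). Seen from functions of small size, a fit of random size therefore behaves almost like a projection onto a convex set.

\subsection{A priori error analysis}
We now state the main result.

\begin{proposition}\label{prop:main}
Let the parametrization be additive and let the time discretization satisfy \eqref{eq:stab} with $\rho\ge1$. Use rule (R), (I), or (F), and let \eqref{eq:size} hold with $\kappa=1/K$; for (R), this means $n\ge32Km/\gamma^4$. Then
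\begin{equation}\label{eq:main}
\max_{0\le k\le K}\big(\bE\norm{\hu_k-u_k}^2\big)^{1/2}\le\cE:=2\rho^K\Big(e_0+K\tau+3\min\big\{\sqrt K\,\sigma_m,\ S_m\big\}\Big).
\end{equation}
Moreover, $\bP\big(\max_k\norm{\hu_k-u_k}>\lambda\cE\big)\le1/\lambda$ for all $\lambda\ge1$.
\end{proposition}
\begin{proof}
Let $\bE_k$ denote the expectation conditional on the first $k$ steps, and let $D^2=8\min\{\sigma_m^2,\kappa S_m^2\}$. Proposition~\ref{prop:step} and \eqref{eq:stab} give
\begin{equation}\label{eq:rec}
\bE_k\,e_{k+1}^2\le(1+\kappa)(\rho e_k+\tau)^2+D^2 .
\end{equation}
Set $\chi=\rho\sqrt{1+\kappa}\ge1$ and $W_k=(e_k^2+(K-k)D^2)^{1/2}$. Then
\begin{equation}\label{eq:W}
\bE_kW_{k+1}^2\le\chi^2\big((e_k+\tau)^2+(K-k)D^2\big)\le\chi^2(W_k+\tau)^2 .
\end{equation}
Minkowski's inequality and induction yield $(\bE W_k^2)^{1/2}\le\chi^k(W_0+k\tau)$. We have $\norm{\hu_k-u_k}\le e_k\le W_k$, $W_0\le e_0+\sqrt KD$, and $\chi^K\le\sqrt{\mathrm e}\,\rho^K$. This proves \eqref{eq:main}.

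By \eqref{eq:W} and Jensen's inequality, $Z_k=\chi^{-k}(W_k+(K-k)\tau)$ is a non-negative supermartingale. Since $e_k\le\chi^KZ_k$ and $\chi^KZ_0\le\cE$, the maximal inequality for such processes gives the second claim.
\end{proof}

No computed residual appears in \eqref{eq:main}. Let $\rho=1+O(\dt)$, $\tau=O(\dt^{q+1})$, and $\sigma_j\le Rj^{-\alpha}$ with $\alpha>1/2$. Taking the largest admissible $m$, provided that it is at least one, we obtain
\begin{equation}\label{eq:rates}
\cE\le C\big(e_0+\dt^q+R\,(n\dt)^{-\alpha}\big)\ \text{ for (R)},\qquad
\cE\le C\big(e_0+\dt^q+R\,(n\dt^2)^{-\alpha}\big)\ \text{ for (F)}.
\end{equation}
The constant depends only on $\alpha$, $\gamma$, $T$, and the constants in $\rho$ and $\tau$. Given an initial fit with $e_0=O(\epsilon)$, rule (R) reaches accuracy $\epsilon$ with size $O(\epsilon^{-1/\alpha-1/q})$, whereas size $O(\epsilon^{-1/\alpha})$ suffices to represent the solution. Integrators of high order therefore reduce the required size as well as the number of steps.

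\subsection{Long times, greedy training, and convergence}
For contractive problems, such as example (b) with $\zeta=0$ and $\lambda^*>C$, neither the size nor the error has to grow with the final time.

\begin{proposition}\label{prop:long}
Let \eqref{eq:stab} hold with $\rho=1-h$, where $0<h\le1$. Use rule (R), (I), or (F), and let \eqref{eq:size} hold with $\kappa=h/2$. Then, for $0\le k\le K$,
\[
\bE\norm{\hu_k-u_k}^2\le(1-h/2)^ke_0^2+3(\tau/h)^2+\min\{16\sigma_m^2/h,\ 8S_m^2\}.
\]
\end{proposition}
\begin{proof}
Convexity of the square gives $(\rho e_k+\tau)^2\le\rho e_k^2+\tau^2/h$. Inequality \eqref{eq:rec} did not use $\rho\ge1$ or $\kappa=1/K$, and it now gives $\bE e_{k+1}^2\le(1-h/2)\bE e_k^2+3\tau^2/(2h)+D^2$. Summing the geometric series proves the claim.
\end{proof}

For shallow networks, expressiveness is often stated as membership in the convex hull of bounded neurons \cite{Barron}. In that case, it suffices to train one neuron at a time.

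\begin{proposition}\label{prop:barron}
Let \eqref{eq:stab} hold with $\rho\ge1$, and let every $u_k$ lie in the closed convex hull in $\cU$ of $\{v\in\cM_1:\norm{v}_\cU\le R\}$. Draw the sizes as in (R), with any $n\ge1$, and require of the training only \eqref{eq:T2} for $i\in\{0,1\}$. Then
\[
\max_{0\le k\le K}\big(\bE\norm{\hu_k-u_k}^2\big)^{1/2}\le\rho^K\Big(e_0+K\tau+\frac{2R}{\gamma}\sqrt{K/n}\Big).
\]
\end{proposition}
\begin{proof}
We use the notation of the proof of Proposition~\ref{prop:step}. Inequality \eqref{eq:corr} gives $\ip{r,p}=0$ for $i=0$. For $i=1$, it gives $\ip{r,x}\le\gamma^{-1}R\sqrt{G_1}$ after taking convex combinations and limits. By \eqref{eq:id} and Proposition~\ref{prop:hardy}, with $Q=\sqrt{\bE L_N}$,
\[
\bE\norm{p-x}^2\le a^2-Q^2+\frac{4RQ}{\gamma\sqrt n}\le a^2+\frac{4R^2}{\gamma^2n}.
\]
Thus \eqref{eq:rec} holds with $\kappa=0$ and $D=2R/(\gamma\sqrt n)$, and we conclude as in Proposition~\ref{prop:main}.
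\end{proof}

The training in Proposition~\ref{prop:barron} is a weak greedy algorithm \cite{Temlyakov} that is stopped at a random time. It adds a neuron that achieves the fraction $\gamma^2$ of the best possible gain and then rescales. The spatial dimension enters the bound only through $R$, $e_0$, $\rho$, and $\tau$.

Finally, convergence holds without any rate of approximation.

\begin{proposition}\label{prop:conv}
Let $\cU=H$ with the same norm, let $\bigcup_j\cM_j$ be dense in $H$, and let $f$ be continuous and $C$-Lipschitz in its second argument. Use explicit Euler steps and rule (R) with a fixed $\gamma$ and with $m=n$ in \eqref{eq:T1}. If $\hu_0\to u_0$, $\dt\to0$, and $n\dt\to\infty$, then $\max_k\bE\norm{\hu_k-u_k}^2\to0$.
\end{proposition}
\begin{proof}
Let $\epsilon>0$. The ranges of $u$ and $\partial_tu$ are compact, and $\bigcup_j\cM_j$ is a dense linear space by \eqref{eq:add}. Hence both ranges lie within $\epsilon$ of a finite-dimensional space that is contained in some $\cM_{m'}$. The orthogonal projection $\tilde u$ of $u$ onto this space satisfies $\norm{\tilde u-u}\le\epsilon$ and $\norm{\partial_t\tilde u-f(t,\tilde u)}\le(1+C)\epsilon$.

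The proof of Proposition~\ref{prop:main} uses the sequence $u_k$ only through \eqref{eq:sigma} and \eqref{eq:stab}. For $n\dt$ large enough, it therefore applies to $\tilde u(t_k)$, with $m'$ in place of $m$, $\sigma_{m'}=0$, $\rho=1+C\dt$, and $K\tau\le T(1+C)\epsilon+o(1)$. The limit superior of the root-mean-square error is thus $O(\epsilon)$, and $\epsilon$ was arbitrary.
\end{proof}

\section{Lower bounds for DtO schemes}\label{sec:lower}
In this section, we show that the dependence on $\dt$ in \eqref{eq:rates} belongs to the schemes and not to our analysis. All training problems are solved to global optimality, $B_k=I$, $\norm{\cdot}_\cU=\norm{\cdot}$, and $N$ now denotes the largest admissible size.

\subsection{Two parametrizations}\label{sec:two}
The first parametrization is the shallow network that is used in \cite{ZCVP} to illustrate tangent space collapse, here with a compactly supported unit:
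\[
H=L^2(\bR),\qquad \cM_j=\Big\{\sum\nolimits_{i=1}^jc_i\,\phi(\cdot-x_i):\ c_i,x_i\in\bR\Big\},
\]
where $\phi$ is smooth, supported in $[0,1]$, and of norm one. The translates $\phi(\cdot-3i)$ are orthonormal. Let $y=\sum_iy^{(i)}\phi(\cdot-3i)$. The units of any $v\in\cM_j$ meet the intervals $[3i,3i+1]$ for a set $J$ of at most $j$ indices, and
\[
\norm{y-v}^2=\sum_{i\notin J}|y^{(i)}|^2+\Big\|\sum_{i\in J}y^{(i)}\phi(\cdot-3i)-v\Big\|^2 .
\]
Hence the best approximations of $y$ keep $j$ of its largest terms.

The second parametrization consists of the matrices of rank at most $j$ in the space $H$ of infinite matrices with finite Frobenius norm. Here the diagonal matrices with a single entry equal to one are orthonormal, and the best approximations are the truncated singular value decompositions.

In both cases, we label the orthonormal family as $\psi_1,\dots,\psi_N,\varphi_1,\varphi_2,\ldots\in\cM_1$ and set $\psi=N^{-1/2}\sum_i\psi_i$. We then have the following property.
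\begin{itemize}
\item[(O)] If $y=b\psi+\sum_ic_i\varphi_i$ with $\sup_i|c_i|<b/\sqrt N$, then every best approximation of $y$ from $\cM_j$ with $j\le N$ is orthogonal to all $\varphi_i$. For $j=N$, it equals $b\psi$.
\end{itemize}

\subsection{Sharpness of the dependence on the time-step size}

\begin{proposition}\label{prop:lower}
Let $\alpha>1/2$ and consider either parametrization of Section~\ref{sec:two}. There are constants $c_\alpha>0$ and $C_\alpha\ge1$ with the following property. For all $N,K\ge1$ and $\dt=1/K$, there are two problems $\partial_tu=Au+g(t)$ on $[0,1]$ with
\begin{equation}\label{eq:class}
u_0=0,\qquad \sigma_j\le j^{-\alpha}\ \ (j\ge1),\qquad \sup_t\norm{\partial_t^2u(t)}\le C_\alpha,\qquad \norm{I+\dt A}\le1+\dt,
\end{equation}
on which DtO schemes with explicit Euler steps, global minimizers, and $\hu_0=0$ behave as follows.
\begin{itemize}
\item[(i)] In the first problem, $A$ is skew-adjoint with $\norm{A}=1$. The fixed size $N_k=N$ gives
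\[
\norm{\hu_K-u_K}\ge c_\alpha(1+N\dt^2)^{-\alpha}.
\]
\item[(ii)] In the second problem, $\norm{I+\dt A}\le1$. Every sequence of sizes $N_k\le N$, whether prescribed, adaptive, or random, gives
\[
\norm{\hu_K-u_K}\ge c_\alpha(1+N\dt)^{-\alpha}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
Comparison with integrals gives, for $s>0$ and $\nu\ge1$,
\begin{equation}\label{eq:sum}
(2\nu)^{-s}/s\le\sum_{i\ge1}(i+\nu)^{-s-1}\le\nu^{-s}/s .
\end{equation}

\emph{The exact solution.} For a number $\mu\ge1$ to be chosen below, let
\[
u(t)=\sum_{i\ge1}a_i(t)\varphi_i,\qquad a_i(t)=(i+\mu t^{-8})^{-\alpha-1/2},\qquad a_i(0)=0 .
\]
By \eqref{eq:sum}, we have $\sigma_j\le j^{-\alpha}$, $\norm{u(t)}\le t^{8\alpha}$, and
\begin{equation}\label{eq:final}
\norm{u(1)}\ge(2\mu)^{-\alpha}/\sqrt{2\alpha}.
\end{equation}
Differentiation gives $0\le a_i'\le(8\alpha+4)a_i/t$ and $|a_i''|\le C_\alpha a_i/t^2$. Since $8\alpha>4$, it follows that $u\in C^2([0,1];H)$ with $\partial_tu(0)=0$ and $\norm{\partial_t^2u}\le C_\alpha$.

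Let $z=\sum_iz_i\varphi_i$ be the unit vector with $z_i=c\,(i+\mu)^{-3/4}$ and $c>0$. By \eqref{eq:sum}, $\mu^{1/4}/2\le c\le\mu^{1/4}$, and hence $0<z_i\le\mu^{-1/2}$. The function $\omega(t)=\ip{z,u(t)}$ is increasing, and
\[
\omega(t)\ge\frac{\mu^{1/4}}2\sum_{i\ge1}(i+\mu t^{-8})^{-\alpha-5/4}\ge c_\alpha'\,\mu^{-\alpha}t^{8\alpha+2}
\]
with $c_\alpha'>0$. On the other hand, $a_i'(t)\le(8\alpha+4)\mu^{-\alpha-1/2}t^{8\alpha+3}$. Thus there is a constant $\Gamma$, depending only on $\alpha$, such that
\begin{equation}\label{eq:slow}
0\le a_i'(t)\le\Gamma\mu^{-1/2}\int_0^t\omega(s)\,\mathrm ds\le\Gamma\mu^{-1/2}\omega(t),\qquad t\in[0,1].
\end{equation}

For a bounded operator $A$, we take $g=\partial_tu-Au$, so that $u$ is the exact solution. The targets are
\[
y_k=\hu_k+\dt\,\partial_tu(t_k)+\dt A(\hu_k-u_k).
\]
In particular, $y_0=0$ and $\hu_1=0$. In both problems, we show that $\hu_k$ stays orthogonal to all $\varphi_i$. Then $\norm{\hu_K-u_K}\ge\norm{u(1)}$, and \eqref{eq:final} gives the claim.

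\emph{Problem (i).} Let $Av=\ip{\psi,v}z-\ip{z,v}\psi$ and $\mu=1+(\Gamma+1)^2N\dt^2$. We show by induction that $\hu_k=b_k\psi$ with $b_k=\dt\sum_{l<k}\omega(t_l)$. This holds for $k=1$. If it holds for some $1\le k<K$, then
\[
y_k=b_{k+1}\psi+\dt\big(\partial_tu(t_k)+b_kz\big).
\]
Since $\omega$ is increasing, $b_{k+1}\ge\int_0^{t_k}\omega(s)\,\mathrm ds>0$. By \eqref{eq:slow}, the coefficients of the $\varphi_i$ in $y_k$ are non-negative and at most
\[
(\Gamma+1)\dt\,\mu^{-1/2}b_{k+1}<b_{k+1}/\sqrt N .
\]
Property (O) gives $\hu_{k+1}=b_{k+1}\psi$.

\emph{Problem (ii).} Let $P$ be the orthogonal projection onto the closed span of the $\varphi_i$. Let $U$ be the rotation of the plane spanned by $z$ and $\psi$ with
\[
Uz=(1-\dt)z-s\psi,\qquad s=\sqrt{2\dt-\dt^2}\ge\sqrt{\dt},
\]
extended by the identity on the orthogonal complement. Take $A=(UP-I)/\dt$ and $\mu=1+(\Gamma+1)^2N\dt$. Then $\norm{I+\dt A}\le1$. If $P\hu_k=0$ for some $1\le k<K$, then
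\[
y_k=\dt\,\partial_tu(t_k)+u_k-Uu_k=s\,\omega(t_k)\psi+\dt\big(\partial_tu(t_k)+\omega(t_k)z\big).
\]
By \eqref{eq:slow}, the coefficients of the $\varphi_i$ are non-negative and at most
\[
(\Gamma+1)\dt\,\mu^{-1/2}\omega(t_k)<s\,\omega(t_k)/\sqrt N .
\]
Property (O) gives $P\hu_{k+1}=0$ for every $N_k\le N$.
\end{proof}

The class \eqref{eq:class} also contains the problem $\partial_tu=t\varphi_1$, on which every DtO scheme with explicit Euler steps has a final error of at least $\dt/2$. For matrices, global minimizers exist and returns are diminishing. Combining \eqref{eq:rates} with Proposition~\ref{prop:lower} for $N=2n$ therefore determines the worst-case root-mean-square error over the class \eqref{eq:class}, up to factors that depend only on $\alpha$:
\[
\dt+(n\dt)^{-\alpha}\ \text{ for (R), if } n\dt\ge32,\qquad
\dt+(n\dt^2)^{-\alpha}\ \text{ for (F), if } n\dt^2\ge64 .
\]
With the best time-step size, the rates are $n^{-\alpha/(\alpha+1)}$ and $n^{-\alpha/(2\alpha+1)}$. Explicit Euler steps with a fixed size thus do not reach the rate $n^{-1/2}$ in the worst case, however large $\alpha$ is. The random rule is optimal among all rules for the size.

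\subsection{Fixed size without diminishing returns}
The convexity assumption in rule (F) cannot be dropped. Without it, the exponential growth suggested in Section~\ref{sec:lim} can occur.

\begin{proposition}\label{prop:exp}
For all $N\ge2$ and $K\ge1$, there are an additive parametrization of a finite-dimensional space, an orthogonal one-step map $\Phi$, and a constant solution $u_k=\xi\in\cM_1$ with the following property. The DtO scheme with targets $y_k=\Phi\hu_k$, fixed size $N$, and global minimizers satisfies, for some $\hu_0\in\cM_N$,
\[
\norm{\hu_0-u_0}\le(2/3)^K\qquad\text{and}\qquad\norm{\hu_K-u_K}\ge1/\sqrt2 .
\]
\end{proposition}
\begin{proof}
Let $H$ be the orthogonal sum of a space with orthonormal basis $\xi,\xi_0,\dots,\xi_K$ and of spaces $V_0,\dots,V_K$ of dimension $N-1$. In $V_l$, choose $h_{l,1},\dots,h_{l,N}$ with sum zero such that any $N-1$ of them are linearly independent. Let
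\[
\vartheta_l=(2/3)^{K-l}\pi/4,\qquad d_l=\cos\vartheta_l\,\xi+\sin\vartheta_l\,\xi_l .
\]
For a large number $\Lambda$, the units are $\xi$ and the vectors $d_l+\Lambda h_{l,i}$. Let $\cM_j$ consist of all linear combinations of at most $j$ units. The $N$ units with the same index $l$ form a group, whose span is $\bR d_l\oplus V_l$. Let $\Phi$ shift $\xi_0,\dots,\xi_K$ cyclically and fix $\xi$ and all $V_l$.

Consider $y=\Phi d_k=\cos\vartheta_k\,\xi+\sin\vartheta_k\,\xi_{k+1}$ with $k<K$. Its projection onto the span of group $l$ is $\ip{y,d_l}d_l$. The norm of this projection is $\cos(\vartheta_k/2)$ for $l=k+1$ and less than $\cos\vartheta_k$ otherwise.

Any other set of $N$ units contains no complete group, so its vectors $h_{l,i}$ are linearly independent. As $\Lambda\to\infty$, the projection onto its span therefore converges to the projection onto a subspace of $\bR\xi\oplus V_0\oplus\dots\oplus V_K$. The image of $y$ under this limit has norm at most $\cos\vartheta_k$.

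There are finitely many sets of units and finitely many $k$. For large $\Lambda$, the unique best approximation of $\Phi d_k$ from $\cM_N$ is thus $\cos(\vartheta_k/2)\,d_{k+1}$ for all $k<K$. Starting from $\hu_0=d_0$, the scheme ends at a multiple of $d_K$. The initial error is at most $\vartheta_0$, and the final error is at least $\sin(\pi/4)$.
\end{proof}

On the same example with $N=2n\ge64K$, Proposition~\ref{prop:main} bounds the root-mean-square error of rule (R) with global minimizers by $2\,(2/3)^K$. Using fewer units at random reduces an error of order one to an exponentially small one.

\section{Further discussion on OtD and DtO schemes}\label{sec:disc}
We compare the two types of schemes in light of these results.

\subsection{Expressiveness does not control OtD schemes}
Take either parametrization of Section~\ref{sec:two}, the right-hand side $f=\varphi_1$, and $\hu(0)=u_0=\epsilon\psi\in\cM_N$. The tangent space at $\epsilon\psi$ is orthogonal to $\varphi_1$, so the OtD solution does not move. Its error at time one equals one, although $\sigma_1\le\epsilon$, and this holds for every $N$ and $\epsilon>0$. Examples of this kind are well known for low-rank matrices \cite[Remark~7.2]{Bachmayr}. By \eqref{eq:main}, the explicit Euler DtO scheme with rule (R), $2n=N$, and $n\ge32K/\gamma^4$ has an error of at most $6\sqrt K\epsilon$ on the same problem. This confirms the advantage of DtO schemes that is proposed in \cite{ZCVP}.

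\subsection{Collapse in DtO schemes}
The advantage is lost when the time step is too small. In Proposition~\ref{prop:lower}, all units are spent on fitting the scheme's own error. In a single step, the true solution contributes less to the target than any of these units does, so even a global optimizer discards it. The discarded part then feeds the error that keeps the units occupied. This is a counterpart of tangent space collapse that is not caused by the optimization algorithm.

Changing the size at random releases such units from time to time. The remaining condition $\dt\ge32Tm/(\gamma^4n)$ is a reverse CFL condition: a smaller time step has to be paid for with a larger parametrization.

\section{Conclusions}\label{sec:conc}
For additive parametrizations and stable time discretizations with affine residuals, a solution that can be represented can also be tracked by sequential training. It suffices to train to $\gamma$-accuracy, to draw the size at random, and to enlarge it by a factor proportional to the number of steps. Approximation theorems for PDE solutions in the norm $\norm{\cdot}_\cU$ thereby become convergence theorems for DtO schemes. For explicit Euler steps, the factor is optimal in the worst case among all rules for the size. A fixed size costs the square of this factor under diminishing returns and can be exponentially unstable without them.

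Three questions remain. First, the operator in Proposition~\ref{prop:lower}(ii) has a norm of order $1/\dt$, and other rules for the size may do better on non-stiff problems. Second, the parametrization in Proposition~\ref{prop:exp} is built for the purpose, and we do not know whether standard deep networks of fixed width show the same instability. Third, the effect of estimating the loss by sampling has not been included.

\end{document}
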